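# A Simpler Proof of Existence and Uniqueness for Geodesic Regression on Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Fletcher (2013) stated that least-squares geodesic regression on a symmetric space has a unique solution among the $r$-close geodesics when the data have diameter less than $r$. Here $r=\pi/(4\sqrt{K_M})$ for positive curvature at most $K_M$, and $r=1/\sqrt{|K_M|}$ for negative curvature at least $K_M$. This paper proves the theorem with the same constants, replacing the explicit second derivative of the exponential map by one completion of a square. The proof covers every simply connected symmetric space of nonnegative or nonpositive curvature. The only remaining spaces in the original statement are the real projective spaces. There the theorem holds if $r$-close geodesics are required to avoid the cut loci of the data, while existence can fail if they are instead required to avoid the cut locus of the intercept.

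**Keywords** Geodesic regression · Symmetric spaces · Least squares

## 1 Introduction

Geodesic regression fits a geodesic to manifold-valued observations indexed by a real variable (Niethammer et al. 2011; Fletcher 2013). Its estimator is defined by a nonlinear minimization, so the first theoretical question is whether the minimizer is well defined.

For the Fréchet mean, this question was treated by Karcher (1977), Kendall (1990) and Afsari (2011). For regression on symmetric spaces, the result is due to Fletcher (2013, Theorems 2 and 3). His argument computes the second derivative of the exponential map in closed form and then compares coefficients, aiming to show that each squared residual is convex. Only one coefficient is compared explicitly, and the asserted convexity can fail (see Sect. 4). We know of no other proof. Hanik and von Tycowicz (2026) use a fixed point argument to prove local uniqueness for a different, bi-invariant estimator on Lie groups.

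This paper gives a complete proof that needs neither the closed form nor convexity. We examine the Hessian only at critical points. There the normal equations let us expand about a weighted mean of the independent variable, and the curvature term is absorbed by completing a square. A connectedness argument then shows that there is only one local minimum.

Several ingredients are borrowed. The splitting of the Hessian into two terms is Fletcher's. Bounding second derivatives of the exponential map through an inhomogeneous Jacobi equation goes back to Kaul (1976); see also Lezcano-Casado (2020). Completing a square with a Riccati inequality is Legendre's device from the calculus of variations. Afsari (2011) proves uniqueness of means by showing that all critical points are minima and counting them topologically. The barrier method is classical (Fiacco and McCormick 1968).

## 2 Geodesic Regression

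Consider data $(x_i,y_i)\in\mathbb R\times M$, $i=1,\dots,N$, with the $x_i$ not all equal. Shift the $x_i$ so that one of them is zero, and put $I=[\min x_i,\max x_i]$. We identify the geodesic $\gamma(x)=\mathrm{Exp}(p,xv)$, $x\in I$, with $(p,v)\in TM$. Its residuals and energy are
$$\epsilon_i=\mathrm{Log}(\gamma(x_i),y_i),\qquad \rho_i=d(\gamma(x_i),y_i),\qquad E=\tfrac12\sum_i\rho_i^2 .$$

Fletcher calls $\gamma$ *$r$-close* if every $\rho_i\le r$ and $\gamma$ avoids the cut locus, without specifying whose cut locus is meant. We use that of the intercept $p$, except on real projective spaces, where we use those of the $y_i$. Section 4 shows that an exception is necessary.

## 3 Geodesic Regression on Symmetric Spaces

### 3.1 Symmetric Spaces

A symmetric space of dimension at least two is simply connected if its curvature is negative. If its curvature is positive, it is simply connected or a real projective space (Helgason 1978). Until the last step of the proof, $M$ is simply connected. After rescaling there are two cases.

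* **(P)** The sectional curvature lies in $[0,1]$ and $r=\pi/4$. Put $\kappa=1$ and $\operatorname{ta}u=\tan u$. The *model surface* is the unit sphere.
* **(N)** The sectional curvature lies in $[-1,0]$ and $r=1$. Put $\kappa=-1$ and $\operatorname{ta}u=u$. The *model surface* is the Euclidean plane.

We use the following standard facts (Helgason 1978; Bridson and Haefliger 1999; Petersen 2016).

1. The curvature tensor $R$ is parallel, and the curvature operator is semidefinite with sign $\kappa$. By Cauchy–Schwarz,
$$\|R(a,b)c\|\le|\langle R(a,b)b,a\rangle|^{1/2}\,\|c\|.\tag{1}$$
2. The injectivity radius is infinite in (N) and at least $\pi$ in (P) (Crittenden 1962). Thus $M$ is CAT(0) or CAT(1), respectively. In (P), open balls of radius $\pi/2$ are convex.
3. For every geodesic triangle or quadrilateral in $M$, of perimeter less than $2\pi$ in (P), there is a convex one in the model surface with the same side lengths and with angles at least as large (Reshetnyak 1968).
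4. At distance $\rho<2r$ from $y$, the Hessian of $\frac12d(\cdot,y)^2$ is at least $h(\rho)$, where $h=1$ in (N) and $h(\rho)=\rho\cot\rho$ in (P). In (P), the function $f=\cos d(\cdot,y)$ satisfies $f''\le-f$ along unit-speed geodesics within this distance.

Assume from now on that $d(y_i,y_j)<r$ for all $i,j$. Then the set of $r$-close geodesics is
$$\mathcal C=\{\gamma:\ \mathrm{length}(\gamma)<3r,\ \ \rho_i\le r\text{ for all }i\}.$$
To see this, note that geodesics shorter than $3r$ contain no cut points. Conversely, an $r$-close geodesic has endpoints less than $3r$ apart, so it suffices to show that it is minimizing. This is automatic in (N). In (P), it minimizes from $p$ to each end, so convexity of balls gives
$$d(\gamma(x),y_j)<\pi/2\qquad\text{for all }x\in I\text{ and all }j.\tag{2}$$
By $f''\le -f$ and Sturm comparison its length is less than $\pi$, so it is minimizing.

The set $\mathcal C$ contains the constant geodesic $y_1$. It is compact, because the endpoints identify it with a closed subset of a product of two closed balls of radius $r$.

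### 3.2 Second Variation of Geodesics

Let $\gamma_\theta(t)$ be a family of geodesics. At $\theta=0$ put $T=\partial_t\gamma_\theta$, $J=\partial_\theta\gamma_\theta$ and $Q=D_\theta\partial_\theta\gamma_\theta$. We identify the tangent spaces along $\gamma_0$ by parallel translation, so that $A=R(\cdot,T)T$ is a constant symmetric operator. Applying $D_\theta$ to the Jacobi equation $J''+AJ=0$ gives
$$Q''+AQ+3R(J,T)J'+R(J',T)J+R(J,J')T=0 .$$
By the Bianchi identity, this is
$$Q''+AQ=S,\qquad S=-4R(J,T)J'.\tag{3}$$
The following inequality takes the place of an explicit formula for $Q$.

**Lemma 1** *Let $\|T\|=1$, let $J$ be a Jacobi field, and put $g=\|J\|^2$. Let $Q$ solve (3) with $Q(0)=Q'(0)=0$. Fix $t>0$ and a vector $e$ with $\|e\|\le1$, and put $\xi=\langle e,T\rangle$. Suppose a nonnegative function $\lambda\in C^1[0,t]$ satisfies, for $0<\tau\le t$,*
$$\lambda'+\frac\lambda\tau\ \ge\ \lambda^2+2\kappa\xi\lambda+b(\tau),\qquad
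b(\tau)=\begin{cases}2&\text{in (P)},\\ (1-\xi^2)\left(\dfrac{\sinh^2\tau}{\tau^2}-1\right)&\text{in (N)}.\end{cases}\tag{4}$$
*Then*
$$g(t)-\langle e,Q(t)\rangle\ \ge\ \bigl(1-2t\lambda(t)\bigr)g(0)+t\,g'(0),$$
*with strict inequality if $J(0)=0\ne J'(0)$.*

*Proof* Put $X=|\langle AJ,J\rangle|^{1/2}$ and $Y=\|J'\|$. The Jacobi equation, the symmetries of $R$, and (1) give
$$g''=2Y^2-2\kappa X^2,\qquad\langle S,T\rangle=2\kappa(X^2)',\qquad\|S\|\le4XY.$$
Let $G(\tau)=\sin(\tau\sqrt A)/\sqrt A$, defined by its power series, and let $\omega(\tau)=\tau\lambda(\tau)$. In the integrals below, $G,\omega,\omega'$ are evaluated at $\tau=t-s$, and $X,Y,S$ at $s$. Taylor's formula, variation of constants, and integration by parts give
$$\begin{aligned}
g(t)-g(0)-tg'(0)&=\int_0^t2\tau\,(Y^2-\kappa X^2)\,ds,\\
-\langle e,Q(t)\rangle&=-\int_0^t\langle Ge,S\rangle\,ds,\\
2\omega(t)X(0)^2&=\int_0^t\bigl(2\omega'X^2-\kappa\omega\langle T,S\rangle\bigr)\,ds .
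\end{aligned}$$
The three integrands add up to at least
$$2\tau Y^2+2(\omega'-\kappa\tau)X^2-4\|Ge+\kappa\omega T\|\,XY.\tag{5}$$
We have $GT=\tau T$, and $\|G\|$ is at most $\tau$ in (P) and $\sinh\tau$ in (N). Hence $\|Ge\|^2\le\tau^2(b-\kappa)$, and (4) yields
$$\|Ge+\kappa\omega T\|^2\le\tau(\omega'-\kappa\tau).$$
So (5) is nonnegative. Adding the three identities and using $X(0)^2\le g(0)$ proves the inequality. If $J(0)=0\ne J'(0)$, then (5) is positive at $s=0$. □

### 3.3 Existence and Uniqueness

**Theorem 1** *Let $M$ be a simply connected symmetric space or a real projective space. Suppose that either its sectional curvature lies in $[0,K_M]$ and $r=\pi/(4\sqrt{K_M})$, or it lies in $[K_M,0]$ and $r=1/\sqrt{|K_M|}$, where $K_M\neq0$. Let the $x_i$ be not all equal, and let $d(y_i,y_j)<r$ for all $i,j$. Then $E$ has exactly one minimizer among the $r$-close geodesics, as defined in Sect. 2. Every local minimizer in this class, and every $r$-close critical point of $E$, equals this minimizer.*

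The proof rests on two lemmas. The first allows weights, which will absorb the Lagrange multipliers of the constraints $\rho_i\le r$.

**Lemma 2** *If $\gamma\in\mathcal C$ is a critical point of $E_w=\frac12\sum w_i\rho_i^2$ on $TM$, where all $w_i>0$, then the Hessian of $E_w$ at $\gamma$ is positive definite.*

*Proof* Put $e_i=\epsilon_i/h(\rho_i)$ and $\nu_i=w_ih(\rho_i)$, and scale $w$ so that $\sum\nu_i=1$. Then $\|e_i\|=\operatorname{ta}\rho_i\le1$. Tangent vectors to $TM$ at $\gamma$ correspond to Jacobi fields, so criticality is expressed by the normal equations
$$\sum\nu_i\langle e_i,W(x_i)\rangle=0\qquad\text{for every Jacobi field }W.\tag{6}$$
By fact 4, the Hessian in a direction $J\ne0$ is at least
$$H=\sum\nu_i\bigl(\|J(x_i)\|^2-\langle e_i,Q(x_i)\rangle\bigr).$$
By (6), we may replace $Q$ here by any solution of (3).

If $\gamma$ is constant, take $Q=0$. Then $H>0$, because $J$ is affine and the $x_i$ are not all equal. Otherwise, parameterize $\gamma$ by arc length $t$, with $x_i$ corresponding to $t_i$. Choose the origin so that $\sum\nu_it_i=0$, and take $Q(0)=Q'(0)=0$.

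*Spread of the $t_i$.* Put $\xi_i=\langle e_i,T\rangle$ and $\phi_i=t_i+\operatorname{ta}^{-1}\xi_i$. If $M$ were the model surface, $\phi_i$ would be the coordinate of the perpendicular projection of $y_i$ onto $\gamma$. Define
$$\delta=\arccos 2^{-1/4}<0.572\ \text{ in (P)},\qquad\delta=\tfrac12\max d(y_i,y_j)<\tfrac12\ \text{ in (N)}.$$
We claim that
$$\phi_j-\phi_i\le2\delta\qquad\text{whenever }t_i<t_j.\tag{7}$$
Apply fact 3 to the quadrilateral $y_i,\gamma(t_i),\gamma(t_j),y_j$, whose perimeter is less than $6r$. In the model, project the two data vertices onto the base line, and let $\Delta$ be the coordinate of the second projection minus that of the first. The base angles have not decreased, so $\Delta\ge\phi_j-\phi_i$. In the plane, $\Delta\le d(y_i,y_j)\le 2\delta$. On the sphere, $\Delta\le5\pi/4$ is a difference of longitudes between points of latitude at most $\pi/4$. The haversine formula gives
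$$\sin^2(\Delta/2)\le2\sin^2(\pi/8)=\sin^2\delta,$$
so again $\Delta\le2\delta$. This proves (7).

Let $m=\max_j\min(t_j,\phi_j-\delta)$. If $t_i>m$, then $\phi_i\le m+\delta$ by definition. If $t_i<m$, then $\phi_i\ge m-\delta$, by (7) with a maximizing $j$. Writing $u=|t_i-m|$ and $v=\delta-u$, we obtain
$$2(t_i-m)\xi_i\le2u\operatorname{ta}v\le2uv+v^2=\delta^2-(t_i-m)^2 .$$
In (P), the second inequality uses $\tan v\le v$ when $-\pi/4\le v\le0$. When $0\le v\le\delta$, it uses $\tan v\le v+v^2/2$ and $u\le1$. Now average over $i$ and apply (6) to $W=(t-m)T$. With $\mu=|m|$, we have shown that
$$\sum\nu_it_i^2\le\delta^2-\mu^2,\qquad\operatorname{sgn}(t_i)\,\phi_i\le\delta+\mu\ \text{ if }|t_i|>\mu .\tag{8}$$
In particular, $\mu\le\delta$.

We will apply Lemma 1 to each $t_i\neq0$, reversing the direction of $\gamma$ when $t_i<0$. It suffices to find solutions $\lambda_i$ of (4) such that
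$$2\sum\nu_i|t_i|\,\lambda_i(|t_i|)<1.\tag{9}$$
Indeed, the terms $t_ig'(0)$ average to zero, so (9) gives $H>0$ if $J(0)\ne0$. If $J(0)=0$, the strict case of Lemma 1 gives $H>0$. Since (8) is unchanged by reversal, we may drop the index and assume $t>0$.

*Case (N).* By (8), $t\le2$. On $[0,2]$ we have $\sinh^2\tau/\tau^2-1\le\frac7{12}\tau^2$; by the power series, it is enough to check this at $\tau=2$. Take
$$\lambda=\frac{4\tau^3}{24-\tau^4},\qquad\text{for which}\qquad\lambda'+\frac\lambda\tau-\lambda^2=\frac{16\tau^2}{24-\tau^4}.$$
Then (4) follows from
$$16+8\xi\tau\ge16-8\xi^2-2\tau^2\ge(1-\xi^2)(16-2\tau^2)\ge\tfrac7{12}(1-\xi^2)(24-\tau^4).$$
As $\lambda(t)\le2t$, the left side of (9) is at most $4\delta^2<1$.

*Case (P).* If $t\le\mu$, take $\lambda=\tau/(1-\tau)$. Then $\lambda'+\lambda/\tau=\lambda^2+3\lambda+2$, so (4) holds, and $\lambda(t)\le t/(1-\mu)$.

If $t>\mu$, put $\beta=\delta+\mu-t$. By (8), $-\pi/4\le\arctan\xi\le\beta<\delta$. Take $\lambda=\tan(\beta+\tau)-\tan\beta$, which is finite because $\beta+t\le2\delta<\pi/2$. Then $\lambda'\ge1+2\xi\lambda+\lambda^2$ and $\lambda/\tau\ge1$, so (4) holds. Moreover,
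$$\lambda(t)=\frac{\sin t}{\cos\beta\,\cos(\delta+\mu)}\le\frac t{\cos\delta\,\cos(\delta+\mu)}.$$
This is clear if $|\beta|\le\delta$. Otherwise $2\delta<t<\pi$, so $\sin t/t\le\sin(2\delta)/(2\delta)\le\cos\delta$, while $\cos\beta\ge1/\sqrt2=\cos^2\delta$.

Both $1-\mu$ and $\cos\delta\cos(\delta+\mu)$ are at least $c=0.7-\mu/2-\mu^2/2$. Finally,
$$c-2(\delta^2-\mu^2)>0.045-\tfrac12\mu+\tfrac32\mu^2\ge0.045-\tfrac1{24}>0 .$$
Thus $c>0$ and $\lambda(t)\le t/c$, and (9) follows from (8). □

The second lemma contracts $\mathcal C$ into the open set $\mathcal U=\{\gamma\in\mathcal C:\rho_i<r\text{ for all }i\}$. It is a first-order triangle comparison, proved in Appendix A.

**Lemma 3** *For each $\gamma\in\mathcal C$ there is a smooth path $\gamma_\theta$, $0\le\theta\le1$, from the constant geodesic $y_1$ to $\gamma$, with $\gamma_\theta\in\mathcal U$ for $\theta<1$. If $\rho_i(\gamma)=r$, then $\frac d{d\theta}\rho_i(\gamma_\theta)>0$ at $\theta=1$. In particular, $\mathcal U$ is connected and dense in $\mathcal C$.*

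*Proof (Theorem 1)* A minimizer exists because $\mathcal C$ is compact and nonempty.

Let $\gamma$ be a local minimizer on $\mathcal C$. Lemma 3 supplies a direction in which all active constraints have negative derivative, so the Karush–Kuhn–Tucker conditions hold (Mangasarian and Fromovitz 1967). That is, $\gamma$ is a critical point of some $E_w$ with all $w_i\ge1$, where $w_i=1$ unless $\rho_i(\gamma)=r$. The same is trivially true of an $r$-close critical point of $E$. In either case, Lemma 2 gives
$$E(\tilde\gamma)-E(\gamma)\ge E_w(\tilde\gamma)-E_w(\gamma)>0$$
for all $\tilde\gamma\ne\gamma$ in $\mathcal C$ near $\gamma$. It remains to exclude two strict local minimizers.

For $\eta>0$, the function
$$F_\eta=E+\eta\sum(r^2-\rho_i^2)^{-1}$$
has compact sublevel sets in $\mathcal U$. It is a sum of convex functions of the $\rho_i^2$ with positive derivatives. So each of its critical points is critical for some $E_w$ with positive weights, and its Hessian there is at least that of $E_w$. By Lemma 2, all its critical points are nondegenerate minima. Their basins under the negative gradient flow are disjoint open sets covering the connected set $\mathcal U$. Hence $F_\eta$ has only one critical point.

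Suppose $E$ had two strict local minimizers on $\mathcal C$. Surround them by small disjoint closed balls $B_1,B_2\subset TM$. By density, each $\mathcal U\cap B_k$ contains a point where $E$ is less than its infimum on $\mathcal C\cap\partial B_k$. For small $\eta$, the function $F_\eta\ge E$ then attains its minimum over $\mathcal U\cap B_k$ in the interior of $B_k$. This gives two critical points, a contradiction.

Finally, let $M$ be a real projective space. Lift the data to points $\tilde y_i$ of the covering sphere within distance $r$ of $\tilde y_1$. This preserves their mutual distances. An $r$-close geodesic lifts into the open hemisphere centered at $\tilde y_1$, so its lift is minimizing. At $x_1$ the lift lies in the open hemisphere centered at each $\tilde y_i$, and it stays there because the geodesic avoids the cut locus of $y_i$. The residuals are therefore unchanged. Conversely, by (2), every $r$-close geodesic on the sphere projects to an $r$-close geodesic. The two problems are the same. □

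### 3.4 Maximum Likelihood

Fletcher's likelihood interpretation (his Theorem 4) follows by his own observation. The normalizing constant of the density proportional to $\exp(-d(y,q)^2/2\sigma^2)$ does not depend on $q$, since $M$ is homogeneous. For fixed $\sigma$, the log-likelihood of independent observations is thus a constant minus $E/\sigma^2$. Under the hypotheses of Theorem 1, the least-squares estimate is its unique $r$-close maximizer.

## 4 Discussion

Theorem 1 keeps Fletcher's constants, allows flat directions and higher rank, and does not assume that the data lie in a convex set. Like the original, it says nothing about geodesics that are not $r$-close. Two examples explain our departures from the original treatment.

*Individual residuals need not be convex.* On the unit sphere, take a normal Jacobi field of length $\sin(L-t)$, where $0<L<\pi/2$. Fletcher's variations have $Q(0)=0$ and $Q'(0)=R(T,J)J$. Integrating (3) gives
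$$\langle Q(L),T\rangle=\cos L\,(L\cos L-\sin L)<0,$$
while $J(L)=0$. An observation at parameter $L$ lying slightly behind $\gamma(L)$ therefore contributes a negative second derivative. This is why Lemma 2 averages over the data.

*The cut locus convention matters on $\mathbb{RP}^2$.* With curvature 1, take $x=0,2,4,6$ with multiplicities $1,15,15,1$. Place the responses at $-20^\circ,-20^\circ,20^\circ,20^\circ$ along one geodesic. The ordinary least-squares line $15^\circ(x-3)$ has residuals at most $25^\circ$. It is critical, since tangential components of Jacobi fields are affine. By Theorem 1 it is the unique minimizer of the lifted problem on the sphere; call its energy $E^*$.

Now require geodesics in $\mathbb{RP}^2$ to avoid the cut locus of $\gamma(0)$, that is, to be shorter than $90^\circ$. The line is excluded, but slightly slower lines show that the infimum is at most $E^*$. Lift any admissible geodesic, and lift each response to within $45^\circ$ of its fitted value. Consecutive lifted responses are less than $120^\circ$ apart, whereas inconsistent lifts would be at least $140^\circ$ apart. So the lift competes in the spherical problem, and its energy exceeds $E^*$. No minimizer exists under this convention.

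## Appendix A: Proof of Lemma 3

Put $z=y_1$. Starting at $x_1$, follow $\gamma$ in the direction of decreasing distance to $z$, extending it if necessary. By fact 4 we reach a critical point $p=\gamma(x_*)$ of the squared distance, with $d(z,p)\le r\le1$. Thus $\gamma'(x_*)$ is perpendicular to the segment $zp$. In (P), the arc from $p$ to any $\gamma(x_i)$ is shorter than $\pi/2$, by (2), $f''\le-f$ and Sturm comparison.

Let $p_\theta=\mathrm{Exp}(z,\theta\,\mathrm{Log}(z,p))$, and let $v_\theta$ be the parallel translate of $\gamma'(x_*)$ to $p_\theta$. Define
$$\gamma_\theta(x)=\mathrm{Exp}\bigl(p_\theta,\theta(x-x_*)v_\theta\bigr).$$
These geodesics are no longer than $\gamma$. We show that $\rho_i(\gamma_\theta)$ has positive derivative whenever it equals $r$. Since it is less than $r$ at $\theta=0$ and at most $r$ at $\theta=1$, the lemma follows.

Fix such a $\theta$ and put $q=\gamma_\theta(x_i)$. The triangle $z\,p_\theta\,q$ has a right angle at $p_\theta$. Call its legs $\psi=d(z,p_\theta)\le1$ and $t=d(p_\theta,q)$, and its hypotenuse $D\in(0,2r)$. Let $n$ be the gradient of $d(\cdot,z)$ at $q$. Since $d(z,y_i)<r=d(q,y_i)$, fact 3 and the law of cosines show that the angle between $n$ and the gradient of $d(\cdot,y_i)$ has cosine greater than $\operatorname{ta}(D/2)$. It therefore suffices to prove that $W=\theta\,\partial_\theta q$ satisfies
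$$\langle W,n\rangle>0,\qquad\sin\angle(W,n)\le\operatorname{ta}(D/2).\tag{10}$$
If $\psi=0$ or $t=0$, then $W$ is a positive multiple of $n$. So assume both are positive.

Let $Z$ be the Killing field that generates the unit-speed transvections along the geodesic from $z$ to $p$. These isometries act by parallel translation along that geodesic. Hence $W=\psi Z+tT$, where $T$ is the unit tangent from $p_\theta$ to $q$. Along this leg, $Z$ is a normal Jacobi field with initial length one and initial derivative zero. So at $q$ we have $Z\perp T$, with $\|Z\|\le1$ in (P) and $\|Z\|\le\cosh t$ in (N). A Killing field has constant tangential component along any geodesic, in particular along $zq$. Therefore
$$\langle W,n\rangle=\psi\cos\angle z+t\cos\angle q .$$

The comparison triangle of fact 3 has an angle $C\ge\pi/2$ between its legs. Closing this angle to $\pi/2$ gives a hypotenuse $D_0\le D$ and does not decrease the other two angles. On the sphere, the last assertion follows from $\cot\angle q=(\cot\psi\sin t-\cos t\cos C)/\sin C$ and its counterpart at $z$. Consequently,
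$$\langle W,n\rangle\ge\frac{\psi\operatorname{ta}\psi+t\operatorname{ta}t}{\operatorname{ta}D_0}>0 .$$
We verify (10) with $D_0$ in place of $D$.

*Case (N).* Here $\langle W,n\rangle\ge D_0$ and $\|W\|^2\le D_0^2+\psi^2\sinh^2t$. With $a=\psi^2$ and $b=t^2$, it is enough that
$$(4-a-b)\,a\sinh^2t\le(a+b)^2.$$
The power series of $(4-b)\sinh^2t/t^2$ in $b$ is $4+b/3$ followed by negative terms, and $\sinh^2t/t^2\ge1$. So it is enough that $ab(b/3-a)\le(b-a)^2$. As $a\le1$, the left side is either nonpositive or at most $b(b-3a)\le(b-a)^2$.

*Case (P).* Here $\|W\|^2\le\psi^2+t^2$ and $\sec D_0=\sec\psi\sec t$. Put $\Sigma=\tan^2\psi+\tan^2t$. Then
$$\begin{aligned}
\tan^2D_0\,\cos^2\angle(W,n)&\ge\Sigma-\frac{(\psi\tan t-t\tan\psi)^2}{\psi^2+t^2},\\
\tan^2D_0\,\bigl(1-\tan^2(D_0/2)\bigr)&=2(\sec D_0-1)=\Sigma-(\sec t-\sec\psi)^2 .
\end{aligned}$$
Since $\psi t\le\sqrt{\psi^2+t^2}$, it is enough that
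$$\left|\frac{\tan t}t-\frac{\tan\psi}\psi\right|\le|\sec t-\sec\psi| .$$
This follows by comparing derivatives on $(0,\pi/2)$, where $0\le u-\sin u\cos u=\int_0^u2\sin^2s\,ds\le u^2\sin u$. □

## References

Afsari, B. (2011). Riemannian $L^p$ center of mass: Existence, uniqueness, and convexity. *Proceedings of the American Mathematical Society*, *139*, 655–673.

Bridson, M. R., & Haefliger, A. (1999). *Metric spaces of non-positive curvature*. Berlin: Springer.

Crittenden, R. (1962). Minimum and conjugate points in symmetric spaces. *Canadian Journal of Mathematics*, *14*, 320–328.

Fiacco, A. V., & McCormick, G. P. (1968). *Nonlinear programming: Sequential unconstrained minimization techniques*. New York: Wiley.

Fletcher, P. T. (2013). Geodesic regression and the theory of least squares on Riemannian manifolds. *International Journal of Computer Vision*, *105*, 171–185.

Hanik, M., & von Tycowicz, C. (2026). Bi-invariant geodesic regression: Existence, uniqueness, and convergence. arXiv:2609.31526.

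Helgason, S. (1978). *Differential geometry, Lie groups, and symmetric spaces*. New York: Academic Press.

Karcher, H. (1977). Riemannian center of mass and mollifier smoothing. *Communications on Pure and Applied Mathematics*, *30*, 509–541.

Kaul, H. (1976). Schranken für die Christoffelsymbole. *Manuscripta Mathematica*, *19*, 261–273.

Kendall, W. S. (1990). Probability, convexity, and harmonic maps with small image I: Uniqueness and fine existence. *Proceedings of the London Mathematical Society*, *61*, 371–406.

Lezcano-Casado, M. (2020). Curvature-dependent global convergence rates for optimization on manifolds of bounded geometry. arXiv:2008.02517.

Mangasarian, O. L., & Fromovitz, S. (1967). The Fritz John necessary optimality conditions in the presence of equality and inequality constraints. *Journal of Mathematical Analysis and Applications*, *17*, 37–47.

Niethammer, M., Huang, Y., & Vialard, F.-X. (2011). Geodesic regression for image time-series. In *Medical image computing and computer-assisted intervention*. Berlin: Springer.

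Petersen, P. (2016). *Riemannian geometry* (3rd ed.). Cham: Springer.

Reshetnyak, Yu. G. (1968). Inextensible mappings in a space of curvature no greater than $K$. *Siberian Mathematical Journal*, *9*, 683–689.
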